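# The Value of a Known Causal Graph at Every Horizon and Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that, in a decoupled causal Markov decision process (MDP) with $k$ reward-irrelevant actions per stage, knowing the graph shortens the characteristic time of best-policy identification by a factor of order $k$. That result concerns the limit $\delta\to0$ of the error probability, with the horizon $H$ fixed. We prove a two-sided separation for the optimal expected sample count itself, for every $k$, every $H$ and every $\delta\le1/10$. The two sampling protocols then behave differently. For identical stages the factor is of order $k$ under episodic sampling, but of order $1+k\log(1/\delta)/\log(H/\delta)$ under per-stage sampling. The separation follows from a composition law with universal constants for arbitrary stages, which extends the recent gap-entropy theorem from one bandit to any number of stages. We also find the exact price of an irrelevant action with gap $\Delta_0$ and noise variance $\sigma^2$. When $\delta\to0$ and the separation factor diverges, it costs $(2\sigma^2/\Delta_0^2)\max\{\log(1/\delta),\log H\}$ episodes, or $(2\sigma^2/\Delta_0^2)\log(1/\delta)$ pulls per stage, to first order. An algorithm that is given no means attains both prices.

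## 1 Introduction

In a causal MDP an action sets a variable of a directed acyclic graph. The MDP is decoupled if it consists of $H$ stages and each stage's reward responds only to the action taken there. An action on a variable with no directed path to the reward is called a *branch*. It leaves the reward at its baseline mean $\mu_0$. A learner that sees the graph can discard the branches, while a blind learner has to test them. Data come either as episodes, with one pull in every stage, or as single pulls at chosen stages. The second protocol is called generative.

We borrow the store of Anonymous (2026) as a running example. Each of $H$ selling periods offers two prices, with mean revenues $1.0$ and $0.5$, and $k$ notifications, which are branches with mean $0.2$. The noise variance is one.

The main theorem of that paper places the ratio of the blind to the graph-aware characteristic time between two multiples of $k$. Its composition law then gives the same ratio for $H$ identical stages under both protocols. A characteristic time, however, is only the coefficient of $\log(1/\delta)$ as $\delta\to0$. At a given $\delta$, their lower bound charges $\log(1/\delta)$ for each branch, whereas their algorithm pays $\log(H/\delta)$. We ask which charge is right. Table 1 gives the answer, with $L_\delta:=\log(1/\delta)$ and $L_H:=\log H$.

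**Table 1.** Optimal costs for $H$ identical stages with fixed means. Here $\kappa=2\sigma^2/\Delta_0^2$, and $\Delta_0$ is the best mean minus $\mu_0$.

| | Episodic (episodes) | Generative (pulls) |
|---|---|---|
| Graph-aware cost | $\Theta(L_\delta+L_H)$ | $\Theta(H(L_\delta+L_H))$ |
| Graph-blind cost | $\Theta(k(L_\delta+L_H))$ | $\Theta(H(kL_\delta+L_H))$ |
| Ratio | $\Theta(k)$ | $\Theta(1+kL_\delta/(L_\delta+L_H))$ |
| Saving, if $\delta\to0$ and the ratio diverges | $\sim\kappa k\max(L_\delta,L_H)$ | $\sim\kappa kHL_\delta$ |

For one bandit, the optimal cost at finite confidence was recently determined up to constants by Aronow et al. (2026) and Yao et al. (2026), who proved the gap-entropy conjecture of Chen & Li (2016). We adopt their benchmark and make four contributions.

(i) We prove a two-sided separation for all $k$, $H$ and $\delta\le1/10$ (Theorem 1, Section 3).

(ii) We prove a composition law with universal constants for arbitrary stages. Generative sampling adds an entropy term across stages, and episodic sampling adds a fixed-budget search term (Theorem 2, Section 4).

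(iii) We determine the exact leading constant of the saving and attain it with an algorithm that knows no means (Theorem 3, Section 5).

(iv) We show that, unlike for one bandit, no single generative strategy is nearly optimal on all instances (Proposition 1, Section 5).

None of these results requires every reward-ancestral action to be at least as good as the baseline, the condition under which Anonymous (2026) obtains matching bounds.

## 2 Problem formulation

We measure means in units of $\sigma$, so all rewards have variance one. The first definition covers both learners.

**Definition 1 (Instances).** Stage $h\le H$ has $K_h\ge2$ arms and a known floor $z_h\in[-\infty,\infty)$. Its class $\mathcal M_h$ consists of the vectors $\lambda\in\mathbb R^{K_h}$ with a unique maximiser and $\max_a\lambda_a>z_h$. An instance is $\mu=(\mu_h)_h\in\prod_h\mathcal M_h$. A pull of arm $a$ at stage $h$ returns an independent $N(\mu_{h,a},1)$ reward. The policy $\pi^*(\mu)$ lists the best arm of every stage, and the other arms are *rivals*.

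The blind learner of Anonymous (2026) has all arms and $z_h=-\infty$. The graph-aware learner knows the law of every branch and can simulate its pulls. Its problem is therefore Definition 1 on the remaining *ancestor* arms, with the known baseline as floor.

The second definition fixes what a strategy must guarantee.

**Definition 2 (Strategies).** A generative strategy adaptively pulls one arm of one stage at a time, and its cost is the number of pulls. An episodic strategy chooses one arm in every stage at the start of each episode, and its cost is the number of episodes. Either may randomise. A strategy is *$\delta$-correct* if, on every instance, it stops almost surely and its recommendation $\hat\pi$ equals $\pi^*$ with probability at least $1-\delta$.

At finite confidence a strategy can profit from having the answer built in. The last definition removes this advantage, as in Chen & Li (2016).

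**Definition 3 (Optimal cost).** A *relabelling* permutes the arms within each stage. The optimal costs $\mathrm{Gen}(\mu,\delta)$ and $\mathrm{Epi}(\mu,\delta)$ are the infima, over $\delta$-correct strategies of the respective protocol, of the expected cost on a uniformly random relabelling of $\mu$.

A strategy in this infimum may be tuned to the means, but it must be correct on the whole class.

Throughout, $\delta\le1/10$. We write $x_{(1)}\ge x_{(2)}\ge\cdots$ for a list in decreasing order. The relations $\lesssim$ and $\asymp$ hide universal constants only.

## 3 Main results

Our lower bounds use the following consequence of Kaufmann et al. (2016, Lemma 1) and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$.

**Fact 1 (Change of measure).** Let a strategy stop almost surely under $\mu$ and $\lambda$, and let $n_{h,a}$ be its expected pull counts under $\mu$. For every event $E$ determined at stopping,
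$$\tfrac12\sum_{h,a}n_{h,a}(\mu_{h,a}-\lambda_{h,a})^2\ \ge\ \mathbb P_\mu(E)\log\frac1{\mathbb P_\lambda(E)}-\log2. \tag{1}$$
In particular, if $\mathbb P_\mu(E)\ge0.9$ and $\mathbb P_\lambda(E)\le q\le0.1$, then
$$\sum_{h,a}n_{h,a}(\mu_{h,a}-\lambda_{h,a})^2\ \ge\ \log(1/q). \tag{2}$$

The *separation family* is defined as follows. Fix $d\ge2$ ancestor means with a unique maximum $\mu^*$, and a baseline $\mu_0<\mu^*$. Put $\Delta_0=\mu^*-\mu_0$ and $\kappa=2/\Delta_0^2$. Each of the $H$ stages has these ancestors and $k$ branches. The subscripts $\mathrm G$ and $\mathrm{blind}$ name the learner.

**Theorem 1 (Two-sided separation at finite confidence).** *For all $k\ge1$, $H\ge1$ and $\delta\le1/10$ the following hold.*

*(i)* $\ \mathrm{Gen}_{\rm blind}\asymp\mathrm{Gen}_{\rm G}+H\big[k+\kappa(kL_\delta+L_H)\big]$.

*(ii)* $\ \mathrm{Epi}_{\rm G}+k+\kappa k(L_\delta+L_H)\ \lesssim\ \mathrm{Epi}_{\rm blind}\ \lesssim\ d\,\mathrm{Epi}_{\rm G}+k+\kappa k(L_\delta+L_H)$.

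*(iii) With constants depending only on the ancestor means and $\mu_0$, we have $\mathrm{Gen}_{\rm G}=\Theta(H\log(H/\delta))$, $\mathrm{Epi}_{\rm G}=\Theta(\log(H/\delta))$ and*
$$\frac{\mathrm{Gen}_{\rm blind}}{\mathrm{Gen}_{\rm G}}=\Theta\Big(1+k\,\frac{\log(1/\delta)}{\log(H/\delta)}\Big),\qquad \frac{\mathrm{Epi}_{\rm blind}}{\mathrm{Epi}_{\rm G}}=\Theta(k).$$

The proof is in Appendix A.4. For fixed $H$, part (iii) recovers the linear separation of Anonymous (2026) and shows that it already holds at $\delta=1/10$. Once $H\ge\delta^{-k}$, the generative ratio is bounded while the episodic ratio is still of order $k$.

The protocols differ because the best arm occasionally looks like a branch for a long time. Finding it again requires resampling all the branches of that stage. A generative learner pays for this only in the few stages where it happens. An episodic learner has to wait for the unluckiest stage.

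## 4 Extension to arbitrary decoupled causal MDPs

We now let the stages have different arm counts and different means. Let $\Delta_{h,a}$ be the gap of rival $a$ at stage $h$. With $a$ ranging over rivals, put
$$w_h=\max_a\Delta_{h,a}^{-2},\qquad s_h=\max_{D>0}\frac{\#\{a:\Delta_{h,a}=D\}}{D^2},\qquad S_h=\sum_a\Delta_{h,a}^{-2},$$
so that $w_h\le s_h\le S_h$. The next definition names the two kinds of single-stage difficulty.

**Definition 4 (Certification and search costs).** For $r\in\mathbb Z$, *group* $r$ of stage $h$ contains the rivals with $2^r\le\Delta_{h,a}<2^{r+1}$. Its mass $m_{h,r}$ is the sum of their values $\Delta_{h,a}^{-2}$. The *certification cost* of the stage is
$$C_h:=K_h+\sum_j m_{h,(j)}\log(j/\delta).$$
Let $\mathrm{err}_h(n)$ be the least probability of naming a wrong arm after $n$ adaptive pulls of a uniformly relabelled copy of $\mu_h$. The *search cost* of the instance is
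$$B:=\min\Big\{n\ge0:\ \sum_h\mathrm{err}_h(n)\le\tfrac12\Big\}.$$

Note that $C_h\ge S_hL_\delta$. Let $\mathrm{Ent}_h$ be the entropy of $p=(m_{h,r}/S_h)_r$. The bound $p_{(j)}\le1/j$ and Gibbs' inequality with weights $1/(2j^2)$ give $C_h\asymp K_h+S_h(L_\delta+\mathrm{Ent}_h)$. This is the gap-entropy formula, plus a term $K_h$ that matters only when some gaps exceed one.

**Theorem 2 (Composition law at finite confidence).** *For every instance of Definition 1 and every $\delta\le1/10$,*

*(i)* $\ \mathrm{Gen}(\mu,\delta)\asymp\sum_hC_h+\sum_jw_{(j)}\log j$;

*(ii)* $\ \mathrm{Epi}(\mu,\delta)\asymp\max_hC_h+B$;

*(iii)* $\ \max_hC_h+\max_js_{(j)}\log j\ \lesssim\ \mathrm{Epi}(\mu,\delta)\ \lesssim\ \max_hC_h+\max_jS_{(j)}\log j$.

The proof is in Appendix A.3. The first terms in (i) and (ii) are finite-confidence forms of the sum and maximum laws of Anonymous (2026). The second terms do not depend on $\delta$, so a characteristic time cannot detect them.

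In (i) the horizon is charged to the closest rival of each stage only. By the entropy comparison above, that charge can be replaced by $\sum_hw_h\log(\sum_gw_g/w_h)$. Part (iii) is an explicit version of (ii). Its two sides differ by a factor no larger than the largest number of distinct gaps in a stage.

## 5 Algorithm and guarantees

The algorithm uses the mixture statistics of Robbins (1970). Fix a threshold $\theta$ and finitely many slopes $\eta>0$ with weights $q_\eta$ of total at most one. For an arm with rewards $X_1,X_2,\dots$, define
$$W_n^{\pm}=\log\sum_\eta q_\eta\exp\Big(\pm\eta\sum_{t\le n}(X_t-\theta)-\frac{n\eta^2}2\Big). \tag{3}$$
A large $W^+$ indicates a mean above $\theta$, and a large $W^-$ a mean below it.

We also use median elimination (Even-Dar et al., 2006; see Yao et al., 2026, for Gaussian rewards). Among $K$ arms it returns one within $\varepsilon$ of the best with probability at least $1-\rho$. It uses a deterministic number $O(K\varepsilon^{-2}\log(1/\rho))$ of pulls, for $\varepsilon,\rho\le1/2$.

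Suppose that every stage has $K$ arms. Set $\ell=\max(L_\delta,L_H)$ and $J=1$ for the episodic protocol. Set $\ell=L_\delta$ and $J=H$ for the generative protocol. Put
$$u=\log\frac{KH}\delta,\qquad \varepsilon=\min\Big\{\frac12,\ \max\Big(\frac1{L_\delta},\frac u{K\ell}\Big)^{1/4}\Big\},\qquad Q=\Big\lceil\frac{JK\ell}\varepsilon\Big\rceil. \tag{4}$$

**Algorithm 1 (Rising levels).** Run attempts $i=1,2,\dots$ on fresh data. Attempt $i$ uses $\delta_i=2^{-i-1}\delta$, $x_i=\log(4/\delta_i)$ and $u_i=\log(2KH/\delta_i)$. It is abandoned if it has not ended at cost $iQ$.

1. In stage 1, run median elimination with accuracy $\varepsilon/2$ and failure probability $\varepsilon^2$. Pull the selected arm $\lceil16\varepsilon^{-2}\log(2/\varepsilon)\rceil$ more times. Let $\theta$ be the mean of these pulls minus $2\varepsilon$.
2. Start the statistics (3) for every arm, with equal weights on the slopes $\Gamma=\{\varepsilon,2\varepsilon,\dots,\lceil\varepsilon^{-2}\rceil\varepsilon\}$. An arm is *dismissed at level $x$* if its $W^-$ has ever reached $x$. It is *elected* if its $W^+$ has reached $u_i$.
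3. In each stage, make sweeps at levels $x=x_i,x_i+1,\dots$. A sweep takes each arm in turn and pulls it until it is dismissed at level $x$ or elected. Statistics carry over between sweeps. The stage ends after the first sweep that contains an election.
4. If every stage ends with exactly one elected arm, return these arms.

After each attempt that returns nothing, give one pull or episode to a fixed $\delta/2$-correct strategy, and return its answer if it stops. Under the episodic protocol the stages run in parallel, and idle stages discard their rewards.

**Theorem 3 (Exact price of a branch).** *Algorithm 1 is $\delta$-correct on the blind class under both protocols, whether or not the stages are identical. For the separation family, with $K=d+k$, there are $\varepsilon_0,C>0$ depending only on the ancestor means and $\mu_0$ such that the following holds. If $\varepsilon\le\varepsilon_0$, the interval*
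$$\big[(1-C\varepsilon)\,\kappa kJ\ell,\ \ (1+C\varepsilon)\,\kappa kJ\ell\big]$$
*contains the optimal blind cost, the expected cost of Algorithm 1 on every relabelling, and the difference between the optimal blind and graph-aware costs. In particular, as $k\to\infty$ and $\delta\to0$,*
$$\mathrm{Epi}_{\rm blind}-\mathrm{Epi}_{\rm G}\sim\kappa k\max\{\log(1/\delta),\log H\}\quad\text{uniformly in }H,$$
$$\mathrm{Gen}_{\rm blind}-\mathrm{Gen}_{\rm G}\sim\kappa kH\log(1/\delta)\quad\text{if }\log H=o(k\log(1/\delta)).$$

The proof is in Appendix A.5. By Theorem 1, the conditions on $k$ and $H$ say exactly that the separation ratio diverges.

For comparison, the blind algorithm of Anonymous (2026) runs a $\delta/H$-correct strategy in every stage. By (1), any such algorithm spends at least $(1-o(1))\kappa(L_\delta+L_H)$ pulls on each branch. It therefore loses an asymptotic factor of at least two in episodes when $H=1/\delta$, and it can lose an unbounded factor in generative pulls. In the store, $\kappa=3.125$.

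Algorithm 1 learns its threshold in one stage and reuses it in the others. The last result shows that some similarity between stages, or knowledge of their means, is necessary.

**Proposition 1 (No strategy is optimal everywhere).** *Let $H$ be even, and give every stage $k$ branches with mean $0$. Let half of the stages have ancestor means $(1/2,0)$ and the other half $(1/2,1)$. For every order of the stages, $\mathrm{Gen}_{\rm blind}\asymp H(kL_\delta+L_H)$. Yet every $\delta$-correct blind generative strategy has, for some order, a cost averaged over relabellings of at least $\frac12Hk\log(H/(2\delta))$.*

The proof is in Appendix A.6. The loss is at least of order $\min(k,L_H/L_\delta)$, although every gap is $1/2$ or $1$. For one bandit with such gaps, a single algorithm is optimal up to a constant (Aronow et al., 2026, Corollary 1.3).

## 6 Related work

Causal graphs were used to reduce exploration by Lattimore et al. (2016), and for fixed-confidence identification by Xiong & Chen (2023). Our model and the comparison of the two learners come from Anonymous (2026), who builds on the characteristic time of Garivier & Kaufmann (2016). For general tabular MDPs, Al-Marjani et al. (2023) give instance-dependent bounds, and Kone & Jamieson (2026) prove optimality as $\delta\to0$. Simultaneous identification in several bandits was studied at fixed budget by Gabillon et al. (2011) and Bubeck et al. (2013). The generative problem is also a case of combinatorial pure exploration, where the bounds of Chen et al. (2017a) match up to logarithmic factors. To our knowledge, none of these works determines the joint dependence on $H$ and $\delta$ up to universal constants.

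Several of our tools are borrowed.

- Lemma 1 is the counting argument of Aronow et al. (2026) and Yao et al. (2026), which develops that of Chen et al. (2017b). We repeat it because we need it inside a multi-stage run and on a class with a floor.
- The mixture race in Appendix A.3 and the restarts of Lemma 5 follow Aronow et al. (2026). Separating search from verification follows Karnin (2016).
- Relabelling arguments that produce extra logarithms appear in Simchowitz et al. (2017).
- Lemma 2 lowers the best arm as in Audibert et al. (2010). Lemma 3 is in the style of the direct-product proofs of Drucker (2012).
- Returning to the least discredited arm, as our sweeps do, resembles the rule of Chandrasekaran & Karp (2014).

## 7 Conclusion

At finite confidence, the value of a causal graph depends on how samples are collected. For identical stages it is linear in the number of branches at every horizon under episodic sampling, and it decays with $\log H$ under generative sampling (Theorem 1). Both statements are cases of one composition law (Theorem 2), and the saving has an exact leading constant (Theorem 3).

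The results assume decoupled stages and Gaussian rewards of known variance. The upper bounds in Theorems 1 and 2 use strategies tuned to the unlabelled means, which cannot be avoided in general (Proposition 1). We leave open a closed form for the search cost $B$ when a stage has many distinct gaps, as well as the coupled case.

## A Proofs

We give every arm its own independent sequence of rewards, revealed one pull at a time. A strategy is *symmetric* if relabelling the means relabels the law of its run. Applying a private uniform relabelling before the run makes any strategy symmetric. This preserves correctness, and the new cost on each relabelling is the old average cost. Lower bounds may therefore be proved for symmetric strategies with finite expected cost.

### A.1 Tools for the lower bounds

**Lemma 1 (One stage).** *A symmetric $\delta$-correct strategy makes $\gtrsim C_h$ expected pulls at stage $h$.*

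*Proof.* We change stage $h$ only and drop its index. Every alternative below has a unique maximum above the true maximum $\mu^*$, so it lies in the class. Let $N_a$ be the final pull count of rival $a$, and put $\rho_a=\Delta_a^2\,\mathbb E_\mu N_a$. Raise $a$ just above $\mu^*$ and apply (2) to $\{\hat\pi=\pi^*(\mu)\}$. In the limit this gives $\rho_a\ge L_\delta>2$.

Next raise $a$ by $2\Delta_a$. The event $\{N_a\le\Delta_a^{-2}/100,\ \hat\pi=\pi^*(\mu)\}$ has probability at most $\delta$ under this alternative. It involves only the first $\lfloor\Delta_a^{-2}/100\rfloor$ rewards of $a$. By Pinsker's inequality, its probability under $\mu$ is at most $\delta+0.1$. Hence
$$\mathbb P_\mu(N_a\le\Delta_a^{-2}/100)\le2\delta+0.1\le0.3. \tag{5}$$
In particular, the stage receives at least $0.7(K-1)$ expected pulls.

In each nonempty group choose a representative with least $\rho_a$. Fix $x\ge2$ such that the set $R$ of representatives with $\rho_a\le x$ is nonempty. For $a\in R$, put $I_a=(\Delta_a^{-2}/100,\ 5x\Delta_a^{-2}]$. By (5) and Markov's inequality, $\mathbb P_\mu(N_a\in I_a)\ge1/2$.

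Let $b$ have the largest gap in $R$. Let $\nu$ be $\mu$ with arm $b$ raised to $\mu^*+\min_c\Delta_c$. For $a\in R$, let $\nu^a$ be $\nu$ with coordinates $a$ and $b$ exchanged. Passing from $\mu$ to $\nu^a$ moves $a$ by at most $2\Delta_a$ and, if $a\ne b$, moves $b$ by at most $\Delta_b$. The left side of (1) is thus at most $5x/2$. By symmetry and (1),
$$\mathbb P_\nu(N_b\in I_a)=\mathbb P_{\nu^a}(N_a\in I_a)\ge e^{-5x}/4.$$
The representatives lie in different dyadic groups, so an integer belongs to at most $2+\frac12\log_2(500x)$ of the intervals $I_a$. Summing over $a\in R$ gives
$$|R|\le4e^{5x}\big(2+\tfrac12\log_2(500x)\big)\le e^{7x}.$$

The $j$-th smallest value of $\rho$ among the representatives is therefore at least $\max(L_\delta,\frac17\log j)\ge\frac18\log(j/\delta)$. By the rearrangement inequality,
$$\sum_a\mathbb E_\mu N_a=\sum_a\Delta_a^{-2}\rho_a\ge\tfrac18\sum_jm_{(j)}\log(j/\delta).\qquad\square$$

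**Lemma 2 (Hiding the best arm).** *If $k\ge1$ rivals of stage $h$ have gap $D$, then $\mathrm{err}_h(n)\ge\frac14\exp(-nD^2/(2k))$.*

*Proof.* Take a symmetric rule with $n$ pulls and error probability $q$. Lower the best arm by $D$, and call the result $\nu$. Under $\nu$ this arm is exchangeable with $k$ others. It therefore receives at most $n/(k+1)$ expected pulls and is named with probability at most $1/(k+1)$. Apply (1) from $\nu$ to $\mu_h$, with the event that it is not named:
$$\frac{nD^2}{2(k+1)}\ge\frac k{k+1}\log\frac1q-\log2.$$
Multiplying by $(k+1)/k\le2$ gives the claim. $\square$

**Lemma 3 (Direct product).** *On a uniform relabelling, every episodic strategy with episode count $N$ satisfies*
$$\mathbb P(N\le n,\ \hat\pi\text{ is optimal})\le\prod_h(1-\mathrm{err}_h(n)).$$

*Proof.* Pad or truncate the run to exactly $n$ episodes, keeping any recommendation already made. The stage permutations are independent under the prior, and the likelihood factorises over stages. The posterior after $t$ episodes is therefore a product $\bigotimes_hp_{h,t}$, and each factor is updated from its own stage's observation.

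Let $v_h(p,r)$ be the largest probability of naming the best arm of stage $h$ with prior $p$ and $r$ further pulls. For any choice of the next arm, Bellman's inequality bounds the conditional mean of $v_h(p_{h,t+1},n-t-1)$ by $v_h(p_{h,t},n-t)$. Given the past and the chosen arms, the next $H$ rewards are independent. Hence $\prod_hv_h(p_{h,t},n-t)$ is a supermartingale. It starts at $\prod_h(1-\mathrm{err}_h(n))$. Its final value bounds the conditional probability that all $H$ named arms are right. $\square$

### A.2 Tools for the upper bounds

**Lemma 4 (Mixture tests).** *(a) If an arm has mean at least $\theta$, then $\mathbb P(\sup_nW_n^-\ge x)\le e^{-x}$. The same holds for $W^+$ if the mean is at most $\theta$.*

*(b) Consider finitely many arms. Suppose that the mean of arm $a$ is at distance at least $\eta_a$ from $\theta$, where $\eta_a$ is a slope of weight $q_a$ in its statistic. Let $T_a$ be the first time that the statistic on the side of this mean reaches $x_a>0$. Fix $s\in(0,1/2]$ and put $c_a=2/((1-s)\eta_a^2)$. For every $t\ge0$, with probability at least $1-e^{-t}$,*
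$$\sum_aT_a\le\sum_a\Big[1+c_a\Big(x_a+\log\frac1{q_a}+\frac2s\Big)\Big]+\frac{2t}s\max_ac_a.$$

*Proof.* Part (a) is Ville's inequality for the nonnegative supermartingale $e^{W_n}$.

For (b), let $Z_n$ be the exponent in (3) for the slope $\eta_a$. It is Gaussian with variance $n\eta_a^2$ and mean at least $n\eta_a^2/2$. Put $y_a=x_a+\log(1/q_a)$. Then
$$\mathbb P(T_a>n)\le\mathbb P(Z_n<y_a)\le e^{sy_a}\,\mathbb Ee^{-sZ_n}\le e^{s(y_a-n/c_a)}.$$
So $T_a$ is stochastically dominated by $1+c_a(y_a+E_a/s)$, where the $E_a$ are independent standard exponentials. With $\bar c=\max_ac_a$,
$$\mathbb E\exp\Big(\sum_a\frac{c_aE_a}{2\bar c}\Big)=\prod_a\Big(1-\frac{c_a}{2\bar c}\Big)^{-1}\le\exp\Big(\sum_a\frac{c_a}{\bar c}\Big).$$
By Markov's inequality, $\sum_ac_aE_a\le2\sum_ac_a+2\bar ct$ with probability at least $1-e^{-t}$. $\square$

**Lemma 5 (Restarts).** *Let $Q\ge1$. Suppose that, on every instance, attempt $i$ costs at most $iQ$ and returns a wrong policy with probability at most $\delta_i=2^{-i-1}\delta$. Run the attempts independently, with a fallback as in Algorithm 1. The resulting strategy is $\delta$-correct. On an instance where each attempt returns with probability at least $1/5$, its expected cost is at most*
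$$\mathbb E[\text{cost of attempt }1]+O(Q)\,\mathbb P(\text{attempt }1\text{ returns nothing}),$$
*with a universal constant.*

*Proof.* A fallback exists, for example successive elimination at confidence $\delta/(2H)$ in every stage (Even-Dar et al., 2006). If no attempt returns, the fallback keeps receiving samples, so the strategy stops almost surely. The error probability is at most $\delta/2+\sum_i\delta_i=\delta$. If the first attempt returns nothing, the remaining expected cost is at most $\sum_{i\ge2}(4/5)^{i-2}(iQ+1)=O(Q)$. $\square$

### A.3 Proof of Theorem 2

*Hypotheses.* Any instance of Definition 1 and $\delta\le1/10$. Number the stages so that $w_1\ge\dots\ge w_H$.

**Lower bound in (i).** Take a symmetric $\delta$-correct strategy. Lemma 1 gives the term $\sum_hC_h$.

Let $e_h$ be the probability under $\mu$ that $\hat\pi$ names a fixed closest rival at stage $h$ and is right at all other stages. These events are disjoint, so $\sum_he_h\le\delta$ and $e_{(j)}\le\delta/j$. Let $\lambda$ exchange that rival with the best arm of stage $h$. By symmetry, $\mathbb P_\lambda(\hat\pi=\pi^*(\mu))=e_h$. By (2), these two arms together receive at least $w_h\log(1/e_h)$ expected pulls. The rearrangement inequality gives a total of at least $\sum_jw_j\log(j/\delta)$.

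**Lower bounds in (ii) and (iii).** Every episode pulls each stage once, so Lemma 1 gives $\mathrm{Epi}\gtrsim\max_hC_h$.

Suppose that a $\delta$-correct strategy has average cost $c$, and put $n=\lfloor4c\rfloor$. By Markov's inequality, it stops correctly within $n$ episodes with probability at least $0.65$. Lemma 3 gives $\sum_h\mathrm{err}_h(n)\le-\log0.65<1/2$. Hence $B\le4\,\mathrm{Epi}$.

Lemma 2 gives $\mathrm{err}_h(B)\ge\frac14e^{-B/(2s_h)}$. Summing over the $j$ stages with the largest $s_h$ yields $B\ge2s_{(j)}\log(j/2)$. Since $w_h\le s_h\le C_h$,
$$\max_jw_{(j)}\log j\le\max_js_{(j)}\log j\lesssim B+\max_hC_h. \tag{6}$$

**Tests.** At stage $h$, let $\theta_h$ be the midpoint of the two largest means. We use two tests at level $\alpha\le1/10$, and each *fires* when its statistic reaches $\log(1/\alpha)$.

- The *low test* uses $W^-$. For each nonempty group $r$ it has the slope $2^{r-1}$ with weight $1/(2j^2)$, where $j$ is the rank of the group by decreasing mass.
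- The *high test* uses $W^+$ with the single slope $\frac12w_h^{-1/2}$.

On any relabelling of $\mu$, a rival $a$ of group $r$ lies at least $\Delta_{h,a}/2\ge2^{r-1}$ below $\theta_h$, and $2^{r-1}>\Delta_{h,a}/4$. Let $U_h(\alpha)$ be the total number of pulls needed to fire the low tests of all rivals and the high test of the best arm. Lemma 4(b) with $s=1/2$ shows that, with probability at least $1-e^{-t}$,
$$U_h(\alpha)\lesssim C_h+S_h\log(1/\alpha)+w_ht. \tag{7}$$
Integrating over $t$ gives $\mathbb EU_h(\alpha)\lesssim C_h+S_h\log(1/\alpha)$.

A *race* at level $\alpha$ cycles through the arms whose low test has not fired, until one arm is left. On a relabelling of $\mu$, the survivor is the best arm with probability at least $1-\alpha$, by Lemma 4(a). The number of cycles is at most the largest firing time of a rival, so the race uses at most $2U_h(\alpha)$ pulls.

**Verification.** Attempt $i$ first obtains a candidate policy by one of the searches below. It then uses fresh data to run, at level $\delta_i$, the high test on each candidate arm and the low test on every other arm. It returns the candidate when all tests have fired.

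Consider any instance $\lambda$ of the class and a candidate that is wrong at some stage $h$. Either the candidate arm there has mean at most $\theta_h$, or the true best arm there has mean above $\theta_h$. In both cases, acceptance requires one test, determined by $\lambda$ and the candidate, to fire falsely. By Lemma 4(a), a wrong policy is returned with probability at most $\delta_i$.

Now consider a relabelling of $\mu$ and a correct candidate. Since $S_h\log(1/\delta_i)\lesssim iC_h$, verification takes $\lesssim i\sum_hC_h$ expected pulls. For the episodic protocol, apply (7) with $t=\log(10h^2)$ and use (6). With probability at least $4/5$, verification takes $\lesssim i\max_hC_h+B$ episodes.

**Upper bound in (i).** Put $\alpha_h=1/(10h^2)$. At stage $h$, run a race at level $1/10$ and pull the survivor $\lceil8w_h\log(1/\alpha_h)\rceil$ more times. Keep it if the mean of these pulls exceeds $\theta_h$, and otherwise repeat with fresh data.

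By the Gaussian tail bound, one repetition keeps the best arm with probability at least $0.81$, and keeps a rival with probability at most $\alpha_h$. The search at stage $h$ therefore errs with probability at most $2\alpha_h$. By (7), its expected cost is $\lesssim C_h+w_h\log h$. The whole candidate is right with probability at least $1-2\sum_h\alpha_h>2/3$.

Abandon attempt $i$ at cost $iQ$, where $Q$ is a large universal multiple of $\sum_h(C_h+w_h\log h)$. By Markov's inequality, each attempt returns with probability at least $1/5$ on every relabelling. Lemma 5 gives (i).

**Upper bound in (ii).** Search for $B$ episodes, running in each stage a symmetric rule that attains $\mathrm{err}_h(B)$. The candidate is right with probability at least $1/2$. Take $Q$ to be a large universal multiple of $\max_hC_h+B$. Attempt $i$ then returns within $iQ$ episodes with probability at least $2/5$, and Lemma 5 gives (ii).

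**Upper bound in (iii).** In the stage with the $j$-th largest $S_h$, run a race at level $\alpha=1/(10j^2)$. Apply (7) with $t=\log(1/\alpha)$. For a common budget $n\lesssim\max_hC_h+\max_jS_{(j)}\log j$, the race ends correctly within $n$ pulls with probability at least $1-2\alpha$. As $\sum_j1/(5j^2)<1/2$, we have $B\le n$. Now use (ii). $\square$

### A.4 Proof of Theorem 1

*Hypotheses.* The separation family, with $k\ge1$ and $\delta\le1/10$. We drop the stage index.

The branches add mass $k\kappa/2$ to one group. By rearrangement, $\sum_jm_{(j)}\log(j/\delta)$ is the minimum of the corresponding sum over all orderings of the groups. It is thus nondecreasing in each mass, and for the blind learner it is at least $k\kappa L_\delta/2$.

For an upper bound, put the group containing the branches first. This raises every other rank by at most one, and $\log((j+1)/\delta)\le2\log(j/\delta)$. Therefore
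$$C_{\rm blind}\asymp C_{\rm G}+k+\kappa kL_\delta.$$
We also have
$$w_{\rm blind}=\max(w_{\rm G},\kappa/2),\qquad s_{\rm blind}\ge k\kappa/2,\qquad S_{\rm blind}\le d\,w_{\rm G}+k\kappa/2.$$

(i) We have $H(L_H-1)\le\sum_{j\le H}\log j\le HL_H$ and $w\le C$. Theorem 2(i) thus gives $\mathrm{Gen}\asymp H(C+wL_H)$ for either learner. Substituting the formulas above proves (i).

(ii) The graph-aware learner can run a symmetric blind strategy by simulating the branches, so $\mathrm{Epi}_{\rm G}\le\mathrm{Epi}_{\rm blind}$. The rest of the lower bound follows from Theorem 2(iii). The same result gives $\mathrm{Epi}_{\rm blind}\lesssim C_{\rm blind}+S_{\rm blind}L_H$ and $C_{\rm G}+w_{\rm G}L_H\lesssim\mathrm{Epi}_{\rm G}$. Together these prove the upper bound.

(iii) For fixed means, $C_{\rm G}=\Theta(L_\delta)$, while $w_{\rm G}$, $S_{\rm G}$, $d$ and $\kappa$ are positive constants. Theorem 2 gives the graph-aware costs. Dividing (i) and (ii) by them gives the ratios. $\square$

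### A.5 Proof of Theorem 3

*Hypotheses.* Algorithm 1 with the parameters (4). Correctness concerns any blind instance with $K$ arms per stage. The cost bounds concern the separation family.

**Correctness.** Fix attempt $i$ and condition on $\theta$.

Suppose that some stage has two arms with means at least $\theta$, and fix one such pair. A policy is returned only if one of the two is dismissed at level $x_i$. By Lemma 4(a), this has probability at most $2e^{-x_i}\le\delta_i$.

Otherwise, an arm with mean at least $\theta$ is the best arm of its stage. A wrong answer then requires the election of an arm with mean below $\theta$, which has probability at most $KHe^{-u_i}\le\delta_i$. Lemma 5 gives $\delta$-correctness.

**Small parameters.** From now on, $O(\cdot)$ may depend on the ancestor means and $\mu_0$, but not on $k$, $H$, $\delta$ or $i$. Take $\varepsilon_0<1/2$ sufficiently small. From (4) and $u\ge\ell$,
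$$\ell\ge L_\delta\ge\varepsilon^{-4},\qquad u\le\varepsilon^4K\ell,\qquad K\ge\varepsilon^{-4},\qquad\delta\le\varepsilon^4. \tag{8}$$
In particular $K=(1+O(\varepsilon))k$, $x_i\le i(L_\delta+3)$ and $u_i=O(iu)$.

**Lower bound.** Raise one branch just above $\mu^*$. By (1), it receives at least $\kappa((1-\delta)L_\delta-\log2)$ expected pulls. Summing over branches gives a cost of at least $(1-O(\varepsilon))\kappa kJL_\delta$. This settles the generative case, and the episodic case when $L_H\le L_\delta$.

If $L_H>L_\delta$, put $n=\lfloor\kappa k(L_H-\log(4L_\delta))\rfloor$. Lemma 2 gives $\mathrm{err}_h(n)\ge L_\delta/H$. By Lemma 3 and correctness, $\mathbb P(N\le n)\le e^{-L_\delta}+\delta=2\delta$ on a uniform relabelling. Hence
$$\mathrm{Epi}_{\rm blind}\ge(1-2\delta)\,\kappa k\,\big(L_H-\log(4L_\delta)\big)\ge(1-O(\varepsilon))\kappa kL_H.$$

**Cost of one stage.** Fix a relabelling and an attempt $i$, and ignore the cost limit for now. Step 1 costs $O(K\varepsilon^{-2}\log(1/\varepsilon))=O(\varepsilon k\ell)$. With probability at least $1-2\varepsilon^2$ it produces
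$$\mu^*-3\varepsilon\le\theta\le\mu^*-\varepsilon.$$
Condition on such a $\theta$. Every rival then lies below $\theta$, so the probability that any rival is elected is at most $\delta_i\le\varepsilon^4$.

Let $Y_h$ be the supremum of $W^-$ along the whole reward sequence of the best arm of stage $h$. Lemma 4(a) gives $\mathbb P(Y_h\ge y)\le e^{-y}$. This arm cannot be dismissed at a level above $Y_h$. The last sweep of the stage therefore has level at most
$$\bar x_h:=\max(x_i,Y_h+1).$$
Each rival is pulled at most until its $W^-$ reaches $\bar x_h$. The best arm is pulled at most until its $W^+$ reaches $u_i$.

We apply Lemma 4(b) twice, with $s=\varepsilon$ and $t=\log(H/\varepsilon^2)\le u$.

- *Best arm.* Use the slope $\varepsilon$. By (8), the bound is $O(i\varepsilon^{-3}u)=O(i\varepsilon k\ell)$.
- *Rivals.* Condition on $Y_h$, which is independent of their rewards. For rival $a$, use the largest slope in $\Gamma$ not exceeding $\theta-\mu_a$. This slope lies in $[\Delta_a-4\varepsilon,\Delta_a]$. Thus $c_a=(1+O(\varepsilon))\kappa$ for the $k$ branches, and $c_a=O(1)$ for the $d-1$ other rivals. Since $\log|\Gamma|=O(1/\varepsilon)$ and $1/k=O(\varepsilon)$, the bound is $(1+O(\varepsilon))\kappa k\bar x_h+O((k+u)/\varepsilon)$.

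By (8) and a union bound, with probability at least $1-2\varepsilon^2$ every stage $h$ uses at most
$$(1+O(\varepsilon))\,\kappa k\,\bar x_h+O(i\varepsilon k\ell) \tag{9}$$
pulls in step 3.

**Combining the stages.** The episodic cost of step 3 is at most the maximum of (9) over $h$. With probability at least $1-\varepsilon^2$ we have $\max_hY_h\le\log(H/\varepsilon^2)$. Then $\max_h\bar x_h\le i(1+O(\varepsilon))\ell$.

The generative cost is at most the sum of (9) over $h$. Since $Y_h\ge0$ and $\mathbb EY_h\le1$, with probability at least $1-\varepsilon^2$ we have $\sum_hY_h\le H/\varepsilon^2\le\varepsilon^2H\ell$. Then $\sum_h\bar x_h\le i(1+O(\varepsilon))H\ell$.

Under either protocol, attempt $i$ therefore returns at cost at most $i(1+O(\varepsilon))\kappa kJ\ell$ with probability $1-O(\varepsilon^2)$. For small $\varepsilon_0$ this cost is below the limit $iQ$. By Lemma 5, the expected cost of Algorithm 1 is at most
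$$(1+O(\varepsilon))\kappa kJ\ell+O(\varepsilon^2Q)=(1+O(\varepsilon))\kappa kJ\ell.$$
We take the algorithm to list the arms in a uniformly random order, so its cost is the same on every relabelling and is at least the optimal cost.

Finally, Theorem 1(iii) and (8) bound the graph-aware cost by $O(Ju)=O(\varepsilon^4kJ\ell)$. This gives the claim about the difference. Under the conditions of the two displayed limits, (4) gives $\varepsilon\to0$. $\square$

### A.6 Proof of Proposition 1

*Hypotheses.* The instance of the statement, the blind class and the generative protocol.

All gaps are $1/2$ or $1$, so $C_h\asymp kL_\delta$ and $w_h=4$. Theorem 2(i) gives the first claim.

For the second, symmetrise the strategy over both relabellings and orders of the stages. Take a stage $h$ of the first type, and raise one of its branches to $1$. The new instance $\lambda$ has $H/2+1$ stages that are relabellings of the second type. For each such stage, consider the event that $\hat\pi$ is wrong there and nowhere else. Under $\lambda$ these events are disjoint and, by symmetry, equally likely. Each thus has probability at most $2\delta/H$.

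The event $\{\hat\pi=\pi^*(\mu)\}$ is contained in the one for stage $h$. By (2), the raised branch receives at least $\log(H/(2\delta))$ expected pulls under $\mu$. There are $Hk/2$ such branches. The cost of the symmetrised strategy is the average of the original cost over orders and relabellings, so some order attains the stated bound. $\square$
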